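# Identifying Hierarchical Latent Factors via Cross-Domain Ratios: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) was introduced by Jin, Syrgkanis, Kakade and Zhang to learn causally ordered capabilities of language models from benchmark scores. Their main theorem says that, for an exact linear causal model, HCA recovers the latent factors up to a lower-triangular transformation. The original proof follows the algorithm node by node, using projections and rank counts. We give a proof that needs neither induction on the nodes nor an analysis of projected ranks. The shared mixing matrix cancels in the ratio of two domains' unmixing matrices, and at an optimum of HCA this ratio is triangular. Its diagonal entries force all domains to use one ordering, and its off-diagonal entries force that ordering to be causal. The argument covers every directed acyclic graph. It also yields a necessary and sufficient condition for triangular recovery, which two domains can satisfy in any dimension.

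## 1 Introduction

Causal representation learning seeks latent variables, and the causal relations among them, from observed mixtures of those variables. Jin, Syrgkanis, Kakade and Zhang [JSKZ25] apply it to language model evaluation. There the observations are benchmark scores, the latent variables are capabilities, and each base model defines a domain. Their algorithm, HCA, runs independent component analysis (ICA) in every domain and then searches for the orderings of the components that best fit a common hierarchy.

A correctness proof must overcome two obstacles. (i) **Alignment across domains**: ICA labels its components arbitrarily, and the source distributions may change between domains, so they cannot be used to match the labels. (ii) **Direction of causation**: even a consistent labeling might place an effect before its cause. The proof in [JSKZ25] handles both by considering the first position at which the ordering goes wrong. It projects out the earlier factors, derives a rank-one condition, compares parent sets, and finishes with a rank inequality. The closest related guarantees [JS24, CLW26] also proceed one node at a time.

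Our proof rests on two observations.

1. **Cancellation of the mixing matrix:** the matrix that converts one domain's unmixing matrix into another's is a ratio $B_kB_l^{-1}$ of structural matrices, with its rows and columns permuted.
2. **Nonzero entries as inequalities:** at an optimum of HCA this matrix is lower-triangular, so each nonzero entry of $B_kB_l^{-1}$ gives an inequality between two positions. The diagonal entries resolve (i), and one entry per edge resolves (ii).

Section 2 describes the model and the algorithm. Section 3 contains the theorem and its entire proof, and Section 4 draws some conclusions. Appendix A discusses earlier work, and Appendix B gives the sharp condition for recovery.

### 1.1 Notation

There are $d$ latent factors, $n\ge d$ observed variables and $K$ domains. We write $(M)_i$ for row $i$ of a matrix $M$ and $e_j$ for the $j$-th standard row vector. If $M$ has independent rows, then $M^\dagger=M^\top(MM^\top)^{-1}$ satisfies $MM^\dagger=I$, and $vM^\dagger M=v$ for every $v$ in the row space of $M$.

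Let $\mathcal L$ be the group of invertible lower-triangular $d\times d$ matrices. Its members have no zero on the diagonal. For a permutation $\sigma$ of $[d]$, let $Q_\sigma$ be the permutation matrix that moves row $i$ to position $\sigma(i)$, so that

$$
(Q_\sigma C\,Q_\tau^\top)_{\sigma(i),\tau(j)}=C_{ij}. \tag{1}
$$

We call $\sigma$ a *topological ordering* of a directed acyclic graph (DAG) if $\sigma(j)<\sigma(i)$ for every edge $j\to i$.

## 2 Learning Hierarchical Latent Factors

Let $\mathcal G$ be a DAG on $[d]$, labeled so that $j\to i$ implies $j<i$, and let $\mathrm{pa}(i)$ be the set of parents of $i$. In domain $k\in[K]$ the data satisfy

$$
z=A_kz+\Omega_k^{1/2}\epsilon^{(k)},\qquad x=Gz. \tag{2}
$$

Here $(A_k)_{ij}=0$ unless $j\in\mathrm{pa}(i)$, the matrix $\Omega_k$ is diagonal and positive definite, and $\epsilon^{(k)}$ has independent components of unit variance. The mixing matrix $G\in\mathbb R^{n\times d}$ has rank $d$ and is common to all domains. Put

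$$
B_k=\Omega_k^{-1/2}(I-A_k)\in\mathcal L,\qquad H=(G^\top G)^{-1}G^\top .
$$

Then $z=Hx$ and $\epsilon^{(k)}=B_kHx$.

### 2.1 Hierarchical Component Analysis (HCA)

We recall the algorithm from [JSKZ25, Section 3.1].

**1. Unmixing each domain.** ICA produces a matrix $M_k\in\mathbb R^{d\times n}$ for each $k$. This step is *exact* if $M_k$ equals $B_kH$ up to the order and signs of its rows. We absorb the signs into $B_k$ and $\epsilon^{(k)}$, which affects no zero pattern and none of the assumptions below. A *candidate* is a tuple $(N_1,\dots,N_K)$ obtained by reordering the rows of each $M_k$ separately. Under exact ICA, the candidates are therefore the tuples

$$
N_k=Q_{\sigma_k}B_kH,\qquad k\in[K], \tag{3}
$$

where $\sigma_1,\dots,\sigma_K$ are arbitrary permutations.

**2. Fitting a candidate.** Let $r_{k,i}$ be the component of $(N_k)_i$ orthogonal to the preceding rows of $N_k$. It is nonzero because $N_k$ has rank $d$. Let $\hat h_i$ be a top right singular vector of the matrix with rows $r_{1,i},\dots,r_{K,i}$, and let $\hat H$ have rows $\hat h_1,\dots,\hat h_d$. Choose $\hat B_k$ to minimize $\|N_k-B\hat H\|_F$ over lower-triangular $B$.

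**3. Selecting a candidate.** Set $J_k=\hat B_k\hat HN_k^\dagger$, and scale its rows to unit length to obtain $\tilde J_k$. The *maximum inexactness coefficient* of the candidate is

$$
\mathrm{MIC}=\max_{k\in[K]}\ \frac1d\sum_{i\ne j}(\tilde J_k)_{ij}^2 .
$$

If some $J_k$ has a zero row, the score is undefined and the candidate is not selected. Thus the MIC is zero exactly when every $J_k$ is diagonal and invertible. HCA returns the fit of a candidate with the least MIC, and its estimate of the factors is $\hat z=\hat Hx$.

The pseudocode in the appendix of [JSKZ25] uses upper-triangular matrices, which amounts to reversing the indices. We follow the lower-triangular convention of that paper's main text and proof.

## 3 Identifiability Guarantee for HCA

The first assumption is the diversity condition of [JS24, JSKZ25].

**Assumption 1** (Node-level non-degeneracy). For each $i\in[d]$, the rows $(B_1)_i,\dots,(B_K)_i$ span a space of dimension $|\mathrm{pa}(i)|+1$.

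These rows are supported on $\mathrm{pa}(i)\cup\{i\}$, so the assumption says that they span all vectors supported on that set.

**Assumption 2.** In each domain, at most one component of $\epsilon^{(k)}$ is Gaussian.

**Remark 1.** Assumption 2 is weaker than the noise assumption of [JSKZ25]. As in that paper, its only role is to make population ICA exact. The classical uniqueness theorem [Com94, Theorem 11] concerns a vector $\epsilon$ with independent unit-variance components, at most one of them Gaussian. It says that an orthogonal matrix $C$ for which $C\epsilon$ has independent components is a signed permutation matrix. Population ICA returns $M_k$ with rows in the row space of $H$, such that $M_kx$ has independent unit-variance components. Write $M_k=CB_kH$. Then $M_kx=C\epsilon^{(k)}$ and $CC^\top=I$, so $C$ is a signed permutation matrix.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the ICA step is exact. Then the least MIC is zero. For every candidate attaining it, $\sigma_1,\dots,\sigma_K$ all equal one topological ordering $\sigma$ of $\mathcal G$, and*

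$$
\hat H=LQ_\sigma H\qquad\text{for some }L\in\mathcal L .
$$

*In particular, if $\mathcal G$ is the complete DAG, then $\hat H=LH$. The recovered mixing matrix is then $\hat H^\dagger=GL^{-1}$, and $\hat z_i=\sum_{j\le i}L_{ij}z_j$ with $L_{ii}\ne0$.*

The complete-DAG case is Theorem 1 of [JSKZ25], in the form given in Section 3.1 of that paper. (The wording in its appendix has $G$ for $H$ and $j<i$ for $j\le i$.) The hypothesis $K\ge d$ made there already follows from Assumption 1 at node $d$. Our statement for general $\mathcal G$ also includes the two claims about orderings made in the original proof.

We first check that a zero MIC is attainable. This is the Gram–Schmidt observation behind [JSKZ25, Proposition 2], and we prove it directly.

**Proposition 1.** *If a candidate has the form $N_k=L_kW$, with $L_k\in\mathcal L$ and $W$ independent of $k$, then its MIC is zero.*

*Proof.* Let $V_i$ be the span of the first $i$ rows of $W$, with $V_0=\{0\}$. The first $i$ rows of every $N_k$ also span $V_i$. Hence all the residuals $r_{k,i}$ lie on the line $V_i\cap V_{i-1}^\perp$, and $\hat h_i$ spans this line. So $\hat h_1,\dots,\hat h_i$ is an orthogonal basis of $V_i$, a space that contains $(N_k)_i$. The least-squares fit is therefore exact, and $J_k=N_kN_k^\dagger=I$. ∎

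*Proof of Theorem 1.* By Proposition 1, the candidate $N_k=B_kH$ has MIC zero. Now take any candidate (3) with MIC zero.

Each $\hat h_i$ is a linear combination of residuals. It therefore lies in the row space of $H$, which is the row space of every $N_k$. Hence $J_kN_k=\hat B_k\hat HN_k^\dagger N_k=\hat B_k\hat H$, that is,

$$
N_k=L_k\hat H,\qquad L_k:=J_k^{-1}\hat B_k\in\mathcal L. \tag{4}
$$

Here $L_k$ is lower-triangular because $J_k$ is diagonal, and it is invertible because $N_k$ has rank $d$.

For any $k,l\in[K]$, both (3) and (4) express $N_k$ as a square matrix times $N_l$. Since $N_l$ has independent rows, the two square matrices coincide:

$$
Q_{\sigma_k}\,B_kB_l^{-1}\,Q_{\sigma_l}^\top=L_kL_l^{-1}.
$$

The right side is lower-triangular, so (1) gives

$$
\boxed{\ (B_kB_l^{-1})_{ij}\ne0\quad\Longrightarrow\quad\sigma_l(j)\le\sigma_k(i).\ } \tag{5}
$$

**The orderings agree.** The matrix $B_kB_l^{-1}\in\mathcal L$ has no zero on its diagonal, so (5) gives $\sigma_l(i)\le\sigma_k(i)$ for all $i,k,l$. Exchanging $k$ and $l$ shows that all the $\sigma_k$ equal one permutation $\sigma$.

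**The common ordering is topological.** Let $j\to i$ be an edge. By Assumption 1, $e_j=\sum_kc_k(B_k)_i$ for some scalars $c_k$. Multiply on the right by $B_1^{-1}$ and read coordinate $j$:

$$
0\ne(B_1^{-1})_{jj}=\sum_kc_k\,(B_kB_1^{-1})_{ij}.
$$

Some $(B_kB_1^{-1})_{ij}$ is therefore nonzero. As $j\ne i$, (5) gives $\sigma(j)<\sigma(i)$.

Since $\sigma$ is topological, (1) shows that $Q_\sigma B_1Q_\sigma^\top\in\mathcal L$. By (3) and (4),

$$
\hat H=L_1^{-1}\big(Q_\sigma B_1Q_\sigma^\top\big)\,Q_\sigma H,
$$

which has the required form. For the complete DAG, the only topological ordering is the identity. ∎

**Remark 2.** The transitive closure of $\mathcal G$ can be read from the selected candidate. Up to relabeling by $\sigma$, the matrix $N_kN_1^\dagger$ is $B_kB_1^{-1}$. For $i\ne j$, draw $j\to i$ whenever $(B_kB_1^{-1})_{ij}\neq0$ for some $k$. The proof shows that every edge of $\mathcal G$ is drawn. Conversely, since $(I-A_1)^{-1}=\sum_{m<d}A_1^m$, every drawn edge corresponds to a directed path in $\mathcal G$. The two graphs thus have the same transitive closure.

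## 4 Discussions

**For identifiability theory:** Implication (5) replaces the node-by-node analysis and separates the roles of the hypotheses. Alignment uses only triangularity. Diversity of the domains is needed only to orient the hierarchy, where it supplies one nonzero entry per edge.

**For algorithm designers:** From (4) onward, the proof makes no reference to HCA. The conclusion holds for any procedure that reorders the ICA outputs and factors them exactly as lower-triangular matrices times a common matrix.

**For model evaluators:** Appendix B shows that a hierarchy $z_1\to z_2\to z_3$ is recovered as soon as each of these two edge weights differs between some pair of base models. Like the original theorem, this concerns an exact model and exact ICA. It gives no bound on sampling error or on the effect of dependent sources.

# Appendices

## A Related Work

**Linear causal representations from general domains.** The algorithm, the theorem, and the plan of first exhibiting a zero-MIC candidate and then analyzing all such candidates are due to [JSKZ25]. That paper builds on [JS24], which aligns domains through a shared source distribution and then grows an ancestral set by rank tests on projected rows. Chen, Liu and Wang [CLW26] already work under Assumptions 1 and 2. They obtain triangular recovery for a different algorithm, which repeatedly finds a root by an independence criterion and regresses it out. Both [JS24] and [CLW26] go on to recover the exact graph and to narrow the remaining ambiguity. Those results lie beyond the theorem of [JSKZ25], and we do not reprove them.

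**Permuted triangular matrices.** Our alignment step reproves a classical fact: if an invertible lower-triangular matrix stays lower-triangular after its rows and columns are permuted, then the two permutations agree. This is a special case of the uniqueness of the permutation in the Bruhat decomposition. A slightly stronger version underlies linear non-Gaussian causal discovery [SHKH05, Lemma 1], and a related lemma is used for latent graphs in [SSDU23]. Our contribution is to apply this reasoning to the ratios $B_kB_l^{-1}$, where the single implication (5) settles both alignment and orientation.

**Comparisons between domains.** Comparing matrices across domains is an established technique for single-node interventions. It is applied to precision matrices in [SSBU23], and to ICA mixing matrices and their pseudoinverses in [LMS24]. Identification from few domains is also known in other models. Logarithmically many multi-node interventions suffice in [LJA26], and two auxiliary environments suffice in [ML26], where the causal variables are observed and the mechanisms are invariant.

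## B A Sharp Condition for Triangular Recovery

Assumption 1 was used only to produce nonzero entries of $B_kB_1^{-1}$. Computing the entries just below the diagonal shows exactly how much diversity is required.

**Theorem 2.** *Consider model (2) with exact ICA, without Assumption 1. The following are equivalent.*

1. *Every candidate of least MIC gives $\hat H\in\mathcal LH$.*
2. *For each $i<d$, the weight $(A_k)_{i+1,i}$ takes at least two values as $k$ varies.*

*If the second condition fails, then a model of the form (2) on the complete DAG, with unmixing matrix outside $\mathcal LH$, generates the same data in every domain.*

*Proof.* Proposition 1, equations (4) and (5), and the agreement of the orderings do not use Assumption 1. Write $B_k=D_k(I-A_k)$ with $D_k$ diagonal and invertible. Then

$$
C_k:=B_kB_1^{-1}=D_k\big[I+(A_1-A_k)(I-A_1)^{-1}\big]D_1^{-1}.
$$

The matrix $A_1-A_k$ is strictly lower-triangular, and $(I-A_1)^{-1}$ is lower-triangular with unit diagonal. Hence

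$$
(C_k)_{i+1,i}=\frac{(D_k)_{i+1,i+1}}{(D_1)_{ii}}\,(A_1-A_k)_{i+1,i}. \tag{6}
$$

Suppose that the second condition holds. By (5) and (6), the common ordering of any zero-MIC candidate satisfies $\sigma(1)<\dots<\sigma(d)$. So $\sigma$ is the identity, and $\hat H=L_1^{-1}B_1H\in\mathcal LH$.

Suppose instead that it fails at $i$, and let $\tau$ exchange $i$ and $i+1$. This is the only pair whose order $\tau$ reverses, and $(C_k)_{i+1,i}=0$ for all $k$ by (6). Therefore $T_k:=Q_\tau C_kQ_\tau^\top\in\mathcal L$. With $W=Q_\tau B_1H$, the candidate

$$
N_k=Q_\tau B_kH=T_kW
$$

has MIC zero by Proposition 1, and (4) with $k=1$ gives $\hat H\in\mathcal LW$. But $Q_\tau B_1\notin\mathcal L$ and $H$ has independent rows, so $W\notin\mathcal LH$. Hence $\hat H\notin\mathcal LH$.

Finally, $z'=Wx$ satisfies $x=W^\dagger z'$ and $T_kz'=Q_\tau\epsilon^{(k)}$. Divide each equation of the latter system by its diagonal coefficient and absorb signs into the sources. This gives a model of the form (2) for the same data, with unmixing matrix $W$. ∎

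In particular, for the complete DAG, two domains with generic weights suffice for every $d$.
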